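# On the Complexity of Approximating an Unknown Cut in an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertex queries are needed to recover a labeling with at most $k$ cut-edges, up to $\varepsilon n$ mislabeled vertices. We show that on every graph the answer is governed by two numbers: the information theoretic bound $H$, and the number $N$ of disjoint sets in which a label can be hidden cheaply. For every $\delta>0$, the query complexity is $\Omega(N+H)$ and $O((N+H)^{1+\delta})$, after rescaling $k$ and $\varepsilon$ by constants that depend only on $\delta$. In the same sense, adaptivity saves at most a nearly quadratic factor, and the exponent two is attained. Finally, we show that one given vertex from each monochromatic component changes the picture: $O(k\log\frac1\varepsilon)$ further queries then suffice on every graph, whatever its size.

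## 1 Introduction

Suppose the $n$ vertices of a known graph $G$ carry hidden labels $+$ and $-$, and at most $k$ edges join different labels. A query reveals one label. We want a labeling that is wrong on at most $\varepsilon n$ vertices, and we ask how many queries this takes on the particular graph $G$. In machine learning terms, this is the label complexity of active learning on a given similarity graph.

Afshani et al. [1] found the cut exactly with $O(k\log\frac nk+k)$ queries, given a *hint-set* that meets every monochromatic component. They showed that their method is optimal on each tree, asked about other graphs, and proposed the approximate problem as a way to do without hints. Cesa-Bianchi et al. [5] solved the approximate problem on trees and left general graphs open. Dasarathy, Nowak and Zhu [8] refined the exact bound, and noted that the error had not been characterized beyond trees.

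For general graphs, work has concentrated on an objective of Guillory and Bilmes [11], which bounds the error of a fixed query set. It can be optimized using $O(\log n)$ times more queries [7], or approximated within $\tilde O(\log^{1.5}n)$ by a reduction to trees [14]. These results do not determine the query complexity, for two reasons.

- Fixed query sets can be far from optimal. On the square grid with $k=\sqrt n$ and small constant $\varepsilon$, a deterministic algorithm needs $k/4$ queries, as the adversary can cut around each of them. One random query in each of $O(1)$ subsquares is enough.
- A reduction to trees changes $k$ by a logarithmic factor. On the hypercube, such a change raises the query complexity from $O(\log\log n)$ to $n^{\Omega(1)}$.

General-purpose bounds for active learning [9, 19] leave a multiplicative gap as large as the entropy of the class.

Our main result locates the query complexity of every graph between $N+H$ and $(N+H)^{1+\delta}$, with only constant changes in $k$ and $\varepsilon$ and no loss depending on $n$. Thus there is essentially one obstruction to reaching the information theoretic bound, namely many disjoint sets with small boundary. The result concerns the number of queries; the algorithm behind it is not claimed to run in polynomial time.

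Section 2 defines the two parameters and proves the lower bound. Section 3 proves the upper bound and its consequences for adaptivity. Section 4 shows that both parameters are needed and that adaptivity can give a nearly quadratic saving. In Section 5 we restore the hint-set and give a polynomial-time algorithm that removes $n$ from the bound of [1].

## 2 Preliminaries

Throughout, $G=(V,E)$ is connected, $k,t>0$, and $\log$ is to base two. We identify a labeling with its set $A$ of positive vertices, and write $\partial A$ for the number of edges with exactly one end in $A$. Both $\partial(A\cup B)$ and $\partial(A\triangle B)$ are at most $\partial A+\partial B$. Let $\mathcal F_k=\{A:\partial A\le k\}$. The *distance* between $A$ and $B$ is $|A\triangle B|$. We write $t$ for the tolerance $\varepsilon n$.

**Definition 1.** *$Q(k,t)$ is the least worst-case number of queries of a randomized algorithm that, for every $A\in\mathcal F_k$, outputs a labeling within distance $t$ of $A$ with probability at least $2/3$. $Q_1(k,t)$ is the same quantity for algorithms that submit all queries in one batch.*

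**Definition 2.** *The entropy $H(k,t)$ is the logarithm of the largest size of a family $\mathcal C\subseteq\mathcal F_k$ whose pairwise distances exceed $t$.*

By maximality, every member of $\mathcal F_k$ is within distance $t$ of a member of such a largest family.

**Definition 3.** *A set $T\subseteq V$ is a $(k,t)$-pocket if $\partial T\le k\min(1,|T|/t)$. The pocket number $N(k,t)$ is the largest $m$ for which there are $m$ disjoint $(k,t)$-pockets, each with at least $t/m$ vertices. It is zero if there is no such $m$.*

All four quantities are nondecreasing in $k$ and nonincreasing in $t$. We will use the following standard amplification.

**Lemma 1.** *Suppose a procedure returns a labeling within distance $a$ of $A$ with probability at least $2/3$. From $p$ independent runs one can select, without further queries, an output that is within distance $3a$ of $A$ with probability at least $1-e^{-p/18}$.*

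*Proof.* By Hoeffding's inequality, with this probability more than half of the outputs are within $a$ of $A$. Select any output that is within $2a$ of more than half of the outputs. □

### 2.1 The Lower Bound

**Lemma 2.** *$Q(k,t)\ge H(k,2t)-1$ and $Q(20k,t/50)\ge N(k,t)/200$.*

*Proof.* Choose $A$ uniformly from a family defining $H(k,2t)$. With its random bits fixed, an algorithm making $q$ queries has at most $2^q$ outputs, and each is within $t$ of at most one member. Hence $2^q\ge\frac23\,2^{H(k,2t)}$.

For the second bound, let $T_1,\dots,T_m$ be pockets defining $m=N(k,t)$, and suppose $Q(20k,t/50)<m/200$. Lemma 1 with $p=100$ gives an algorithm with fewer than $m/2$ queries whose error on any member of $\mathcal F_{20k}$ exceeds $3t/50$ with probability less than $1/40$.

Put $s_i=\min(|T_i|,t)$ and $x_i=t/(2ms_i)\le1/2$. Let $\xi_i$ be independent bits with means $x_i$, and let $A$ be the union of the $T_i$ with $\xi_i=1$. Then $\mathbf E\,\partial A\le\sum_i x_iks_i/t=k/2$, so $A\notin\mathcal F_{20k}$ with probability at most $1/40$. The error therefore exceeds $3t/50$ with probability less than $1/20$.

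Now condition on the algorithm's random bits and on all answers. The output is fixed. The set $I$ of pockets containing no query has size at least $m/2$, and their bits keep their independent laws. For $i\in I$, one value of $\xi_i$ makes the output wrong on at least half of $T_i$, and this value has probability at least $x_i$. So the error stochastically dominates $Z/2$, where $Z=\sum_{i\in I}s_i\xi_i$.

We have $\mathbf EZ\ge t/4$ and $\operatorname{Var}Z\le t\,\mathbf EZ\le4(\mathbf EZ)^2$. By the Paley–Zygmund inequality, $Z\ge t/8$ with probability at least $1/20$. Since $t/16>3t/50$, this is a contradiction. □

On a path, disjoint intervals give $Q(40,\varepsilon n)=\Omega(1/\varepsilon)$ for $1/n\le\varepsilon\le1/100$. Taking $\varepsilon=n^{-1/2}$ shows that the bound $k\ln(3/\varepsilon)+k\log(n/k)+O(k)$, stated without hints in [1, Section 5], cannot hold. An apparent conflict with [1] was already reported in [5].

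## 3 A Nearly Optimal Algorithm

The algorithm first obtains a rough labeling, and then repeatedly locates and corrects its errors. For both tasks, the minimax theorem lets us work against a known distribution on labelings. We use samples from this distribution to cut the graph into pieces. If many pieces are light, they give too many pockets; otherwise we learn where to query.

Two lemmas are common to both tasks. Let $r:V\to[0,2]$, and call $r(X)=\sum_{v\in X}r(v)$ the *weight* of $X$. Choose $\theta$ uniformly in $[0,1)$. Let $\rho(v)$ be the largest number of the form $2^{\theta+j}$, $j\in\mathbb Z$, that is at most $r(v)$; put $\rho(v)=0$ if $r(v)=0$. Thus $\rho\le r\le2\rho$. The level sets of $\rho$ are called *bands*.

**Lemma 3.** *For all $u,v$, we have $\mathbf E\big[(\rho(u)+\rho(v))\mathbf 1_{\rho(u)\ne\rho(v)}\big]\le4|r(u)-r(v)|$.*

*Proof.* Assume $r(u)>r(v)$ and put $y=1-r(v)/r(u)$. The bands differ with probability $\min(1,-\log(1-y))\le2y$, and $\rho(u)+\rho(v)\le2r(u)$. □

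Let $\mathcal P$ be a family of disjoint sets, each inside a band, and let $\rho(P)$ be the value of $\rho$ on $P$. Define
$$\operatorname{cost}(\mathcal P)=\sum_{P\in\mathcal P}\rho(P)\,\partial P .$$
An edge $uv$ contributes at most $\rho(u)+\rho(v)$, and contributes nothing if it lies inside a member of $\mathcal P$.

**Lemma 4.** *Let $m\ge2$ be an integer with $m>N(K,t)$. Let $a\ge t$ and $w\ge2t/m$. If every $P\in\mathcal P$ has $|P|\le a$ and $r(P)\le w$, then*
$$\sum_{P\in\mathcal P}r(P)\le2mw+\frac{2a}{K}\operatorname{cost}(\mathcal P).$$

*Proof.* If $\partial P>K|P|/a$, then $r(P)\le2\rho(P)|P|\le\frac{2a}{K}\rho(P)\partial P$. These sets account for the second term.

Each remaining set is a $(K,t)$-pocket, since $|P|/a\le\min(1,|P|/t)$. Merge those with fewer than $t/m$ vertices into groups of size in $[t/m,2t/m)$, leaving fewer than $t/m$ vertices over. A group has at most $t$ vertices, so it too is a pocket.

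As $m>N(K,t)$, there are at most $m-1$ groups and sets of size at least $t/m$ together. Each has weight at most $\max(w,4t/m)\le2w$. The leftover vertices have weight at most $w$. □

### 3.1 A Rough Labeling from One Batch

**Lemma 5.** *Let $m\ge2$ be an integer with $m>N(4k,t)$. There are a random set $L$ of at most $64m$ vertices and a random map $c:V\to L$ with the following property. For every $A\in\mathcal F_k$, giving each $v$ the label of $c(v)$ has expected error at most $80\,t\ln(512m)$.*

*Proof.* Put $M=64m$. By the minimax theorem, it suffices to find one pair $(L,c)$ for each distribution $\pi$ on $\mathcal F_k$. Let $d(u,v)$ be the probability under $\pi$ that $u$ and $v$ have different labels. This is a pseudometric bounded by $1$, and $\sum_{uv\in E}d(u,v)\le k$. We take $c(v)$ to be a nearest vertex of $L$, so the expected error is $\sum_vd(v,L)$.

If there are at most $M$ classes of vertices at distance zero, one vertex from each class gives error zero. Assume there are more.

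*Choosing $L$.* We use the radii of Mettu and Plaxton [18]; see also [2]. For $\lambda>0$, define $r(v)>0$ by
$$\sum_u\max\big(0,\,r(v)-d(u,v)\big)=\lambda. \tag{1}$$
The triangle inequality gives $|r(u)-r(v)|\le d(u,v)$. Also $r(v)\le1+\lambda/n$, so $r(V)\le n+\lambda$.

For small $\lambda$, the ratio $r(V)/\lambda$ equals the number of classes. By continuity we can therefore choose $\lambda$ with $r(V)=M\lambda$. Then $\lambda\le n$, and so $r\le2$.

Scan the vertices in nondecreasing order of $r$, adding $v$ to $L$ unless $L$ already has a vertex within distance $2r(v)$. The balls of radius $r(v)$ around the vertices $v\in L$ are disjoint. Each has weight at least $\lambda$, by (1) and $r(u)\ge r(v)-d(u,v)$. Hence $|L|\le M$, and the error is at most $2r(V)$.

It remains to prove $r(V)\le40\,t\ln(8M)$. If $\lambda<t/(2m)$ then $r(V)<32t$, so assume $\lambda\ge t/(2m)$.

*Cutting the graph.* Draw $A_1,A_2,\dots$ independently from $\pi$. An *atom of level $j$* is a maximal set of vertices on which each of $A_1,\dots,A_j$ is constant. Call an atom *light* if its weight is at most $4\lambda$. Choose the bands independently, and split the band of value $\rho$ by the atoms of level
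$$\tau(\rho)=\lceil2\ln(8M)/\rho\rceil\le4\ln(8M)/\rho .$$
Call the resulting sets *pieces*. A piece is *good* if the atom that defines it is light.

An edge $uv$ inside a band of value $\rho$ is separated with probability at most $\tau(\rho)d(u,v)$. Together with Lemma 3, this bounds the expected cost of the pieces by
$$(4+8\ln(8M))k\le10k\ln(8M).$$

Fix $v$. By (1), at most $2\lambda/r(v)$ vertices lie within distance $r(v)/2$ of $v$, so their weight is at most $3\lambda$. Any other vertex lies in the atom of $v$ at level $\tau(\rho(v))$ with probability at most $1/(8M)$. The expected weight of such vertices in that atom is at most $\lambda/8$. Hence the piece of $v$ is good with probability at least $7/8$.

By Markov's inequality, we can fix an outcome in which the good pieces have weight at least $r(V)/2$ and cost at most $20k\ln(8M)$.

*Large good pieces.* Maximal light atoms are disjoint. We claim that fewer than $2m$ of them have more than $t$ vertices.

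Given two or more disjoint atoms, take the first $A_j$ that is not constant on their union. It splits none of them, because one of level less than $j$ would contain the whole union. So $A_j$ divides the atoms into two nonempty groups.

Starting with $2m$ atoms and applying this recursively, we partition $V$ into $2m$ sets, each containing one of the atoms, using $2m-1$ splits. Each split cuts at most $k$ edges, so the boundaries of the sets sum to less than $4mk$. At least $m$ sets thus have boundary at most $4k$. If all the atoms had more than $t$ vertices, this would contradict $m>N(4k,t)$.

This proves the claim. Consequently, good pieces with more than $t$ vertices have total weight at most $8m\lambda$.

*Small good pieces.* Apply Lemma 4 to the other good pieces, with $K=4k$, $a=t$ and $w=4\lambda$. Their weight is at most $8m\lambda+10t\ln(8M)$. Altogether,
$$\tfrac12r(V)\le16m\lambda+10t\ln(8M)=\tfrac14r(V)+10t\ln(8M).\qquad□$$

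### 3.2 Locating the Errors

If $Y\in\mathcal F_k$ is within distance $a$ of $A\in\mathcal F_k$, then the error set $A\triangle Y$ belongs to
$$\mathcal D_a=\{D:\partial D\le2k,\ |D|\le a\}.$$
We will find a region that contains most of this set and is not much larger than $a$. For the rest of Section 3, fix $0<\delta\le1$ and put
$$\beta=\frac1{2000},\qquad J=\Big\lceil\frac1{\beta\delta}\Big\rceil,\qquad K=\frac{24Jk}{\beta},\qquad m=N(K,t)+2,\qquad \gamma=\Big(\frac\beta m\Big)^{\delta},\qquad \ell=\frac{17}\gamma .$$

A *plan* is a family of disjoint sets $X$, called *cells*, with integers $1\le\ell_X\le\ell$ such that $\sum_X\ell_X\le17m/\beta$. To *run* a plan on $D$, sample $\ell_X$ independent uniform vertices from each cell $X$. The result is the union $B$ of the cells in which some sample lies in $D$. For every plan,
$$\mathbf E|B|\le\sum_X|X|\cdot\ell_X\frac{|X\cap D|}{|X|}\le\ell\,|D|. \tag{2}$$

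**Lemma 6.** *For $a\ge2t/\beta$, there is a random plan such that $\mathbf E|D\setminus B|\le5\beta a$ for every $D\in\mathcal D_a$.*

*Proof.* By the minimax theorem, it suffices to find one plan for each distribution $\pi$ on $\mathcal D_a$. Put $r(v)=\Pr[v\in D]$, and let $d(u,v)$ be the probability that $D$ contains exactly one of $u,v$. Then
$$r(V)\le a,\qquad|r(u)-r(v)|\le d(u,v),\qquad\sum_{uv\in E}d(u,v)\le2k .$$

We use min-wise hashing [4], repeated as in [13]. Independently of the bands, draw $J$ infinite sequences of independent samples from $\pi$. For $r(v)>0$, let $i_j(v)$ be the position of the first set containing $v$ in the $j$-th sequence.

For $0\le j\le J$, let $\mathcal P_j$ partition $\{v:r(v)>0\}$ according to the values of $\rho,i_1,\dots,i_j$. Let $X_j(v)$ be the part containing $v$.

*Little weight ends in light parts.* For $u,v$ of positive weight,
$$\Pr[i_j(u)\ne i_j(v)]=\frac{d(u,v)}{\Pr[u\in D\text{ or }v\in D]}\le\frac{d(u,v)}{r(u)} .$$
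With Lemma 3, this gives $\mathbf E\operatorname{cost}(\mathcal P_J)\le(4+2J)\,2k\le12Jk$.

Each part of $\mathcal P_J$ lies in a member of $\mathcal D_a$, so it has at most $a$ vertices. Put $w=\beta a/m\ge2t/m$. By Lemma 4, the parts of $\mathcal P_J$ of weight at most $w$ have expected total weight at most
$$2\beta a+\frac{2a}K\cdot12Jk=3\beta a .$$

*Some round shrinks few parts.* Say that $v$ *fails in round $j$* if $r(X_j(v))\le w$ or $r(X_j(v))<\gamma\,r(X_{j-1}(v))$. Suppose $r(X_J(v))>w$. Since $r(X_0(v))\le a$ and $w/a=\gamma^{1/\delta}$, the vertex $v$ fails in at most $1/\delta\le\beta J$ rounds.

Averaged over the $J$ rounds, the expected weight of failing vertices is therefore at most $4\beta a$. Fix a round $j$, the bands and the first $j-1$ sequences so that the conditional expectation of this weight is at most $4\beta a$.

*The plan.* Say that $D$ is *thin* in a part $X$ of $\mathcal P_{j-1}$ if $r(X\cap D)\le w$ or $r(X\cap D)<\gamma\,r(X)$. Let $D_v$ be the first set containing $v$ in the $j$-th sequence. Its law is $\pi$ conditioned on $v\in D$, and $X_j(v)\subseteq X_{j-1}(v)\cap D_v$. So $v$ fails whenever $D_v$ is thin in $X_{j-1}(v)$. It follows that
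$$\mathbf E_{D\sim\pi}\sum_{X:\ D\text{ thin in }X}|X\cap D|=\sum_vr(v)\Pr\big[D_v\text{ is thin in }X_{j-1}(v)\big]\le4\beta a. \tag{3}$$

Take as cells the parts $X$ of $\mathcal P_{j-1}$ with $r(X)>w$. Put $\gamma_X=\max(\gamma,w/r(X))$ and $\ell_X=\lceil16/\gamma_X\rceil$. Then $\ell_X\le\ell$ and $\sum_X\ell_X\le17r(V)/w\le17m/\beta$, so this is a plan.

If $D$ is not thin in $X$, then $X$ is a cell and $r(X\cap D)\ge\gamma_Xr(X)$. Since $X$ lies in a band, $|X\cap D|\ge\gamma_X|X|/2$. The samples from $X$ then miss $D$ with probability at most $e^{-8}<\beta$. These cells add at most $\beta a$ to the expected loss in (3). □

### 3.3 Correcting the Errors

Let $\mathcal C$ be a family defining $H=H(k,t)$. Inside $B$ we can afford the classical method of choosing from a cover by random sampling [3].

**Lemma 7.** *Let $a\ge4000t$, and let $Y\in\mathcal F_k$ be a known labeling within distance $a$ of $A\in\mathcal F_k$. With $O(m+Hm^\delta)$ queries one can find a member of $\mathcal C$ that is within distance $a/6$ of $A$ with probability at least $2/3$. The same can be done with $O((H+1)m^{1+\delta})$ queries chosen without reference to $Y$ or to any answer.*

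*Proof.* One query decides membership in $D=A\triangle Y$. Run the plan of Lemma 6 on $D$. By (2) and Markov's inequality, with probability at least $0.8$,
$$|D\setminus B|\le50\beta a\quad\text{and}\quad|B|\le10\ell a .$$
Assume this holds. Let $A'$ agree with $A$ on $B$ and with $Y$ elsewhere, so $|A\triangle A'|\le50\beta a$.

Query $z=\lceil10\ell(H+3)/\beta\rceil$ independent uniform vertices of $B$, or none if $B$ is empty. Return the $C\in\mathcal C$ that minimizes
$$f(C)=|(C\triangle Y)\setminus B|+\frac{|B|}z\cdot\#\{\text{samples in }C\triangle A\}.$$
This is an unbiased estimate of $|C\triangle A'|$.

If $W$ is a sum of independent variables in $[0,b]$, then $\mathbf Ee^{W/b}\le e^{2\mathbf EW/b}$ and $\mathbf Ee^{-W/b}\le e^{-\mathbf EW/(2b)}$. So each of the events $W>2\mathbf EW+y$ and $W<\frac12\mathbf EW-y$ has probability at most $e^{-y/b}$. Take $b=10\ell a/z$ and $y=\beta a$. Except with probability $2\cdot2^He^{-H-3}<0.1$, all $C\in\mathcal C$ satisfy
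$$\tfrac12|C\triangle A'|-\beta a\le f(C)\le2|C\triangle A'|+\beta a .$$

Some member of $\mathcal C$ is within $t+50\beta a\le51\beta a$ of $A'$. Hence the minimizer is within $208\beta a$ of $A'$, and within $258\beta a<a/6$ of $A$.

For the last statement, note that the plan does not depend on $Y$. Query $\ell_X+z$ independent uniform vertices in each of its $O(m)$ cells in advance. To sample from $B$, pick a cell of $B$ with probability proportional to its size and take its next unused vertex. □

> **Algorithm ApproximateCut**(graph $G$, parameters $k,t,\delta$)
> 1. Obtain a labeling by Lemma 5, and let $Y$ be a member of $\mathcal F_k$ nearest to it.
> 2. Set $a=1600\,t\ln(512m)$.
> 3. **while** $a\ge4000t$ **do**
> 4. &emsp;Run Lemma 7 repeatedly, and replace $Y$ by the output selected in Lemma 1.
> 5. &emsp;Set $a=a/2$.
> 6. Return $Y$.

**Fig. 1.** Approximating an unknown cut without hints.

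**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every connected graph, all $k,t>0$ and all $0<\delta\le1$. With $N=N(ck/\delta,t)+2$, $H=H(k,t)$ and $\Lambda=(\log\log4N)^2$,*
$$Q(k,4000t)\le c\,\Lambda\,\big(N+HN^\delta\big)\qquad\text{and}\qquad Q_1(k,4000t)\le c\,\Lambda\,(H+1)N^{1+\delta}.$$

*Proof.* Run the algorithm of Figure 1. Lemma 5 applies because $K\ge4k$. With probability at least $0.9$, its error is at most half of the initial value of $a$, and then $|A\triangle Y|\le a$.

The loop has $p=O(\log\log4m)$ iterations. Use $\lceil18\ln(10p)\rceil$ runs in each. By Lemmas 1 and 7, an iteration preserves the condition $|A\triangle Y|\le a$ except with probability $1/(10p)$. So the final error is below $4000t$ with probability at least $0.8$.

There are $O(p^2)$ runs in total. Since $K=O(k/\delta)$, we have $m\le N$ for a suitable $c$. The two bounds follow from the two versions of Lemma 7. □

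Combining this with Lemma 2 gives the characterization.

**Corollary 1.** *Let $\Phi(k,t)=N(k,t)+H(k,t)$. For every $\delta>0$ there is a constant $c$ such that, for every connected graph, all $k>0$ and all $0<t\le n$,*
$$\frac1c\,\Phi(k/c,\,ct)-1\ \le\ Q(k,t)\ \le\ c\,\Phi(ck,\,t/c)^{1+\delta}.$$

Lemma 2 also bounds both parameters by the cost of the best adaptive algorithm. Substituting this into Lemma 5 and Theorem 1 limits the value of adaptivity.

**Corollary 2.** *For every $\delta>0$ there is a constant $c$ such that the following holds on every connected graph, with $q=Q(ck,t/c)+2$. One batch of $cq$ queries achieves expected error at most $ct\log q$ on $\mathcal F_k$, and $Q_1(k,t)\le c\,q^{2+\delta}$.*

Some change in $k$ is necessary here. On a path with $k=1$, binary search uses $O(\log(n/t))$ queries, while one batch needs $\Omega(n/t)$.

## 4 The Tightness of the Bounds

The pocket number cannot be dropped from Corollary 1. On a path with any constant $k\ge40$, the entropy is $O(\log(n/t))$, while the query complexity is $\Omega(n/t)$.

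For the other claims, let $G_{p,b}$ consist of $p$ hypercubes of dimension $2^b$, with their all-zero vertices joined in a path. Each cube has $h=2^{2^b}$ vertices. We use two known facts about such a cube.

- A set of $y$ vertices has at least $y\log(h/y)$ boundary edges [12].
- For all $\sigma,\eta>0$ there is a $j$, independent of the dimension, such that every labeling with at most $\sigma h$ cut-edges is within distance $\eta h$ of one that depends on at most $j$ coordinates [10].

**Lemma 8.** *For fixed $\sigma\ge1$, the graph $G_{p,b}$ has $N(\sigma h,h/\sigma)\le2^{\sigma^2}p$ and $H(\sigma h,h/\sigma)=O(p+b)$.*

*Proof.* Put $t=h/\sigma$. A pocket $T$ has $\partial T\le\sigma^2|T|$. By the first fact, a nonempty pocket contains at least $2^{-\sigma^2}h$ vertices of some cube. This bounds $N$.

Now let $\partial A\le\sigma h$. In each cube whose minority label occurs at most $2^{-4\sigma^2}h$ times, give all vertices the majority label. By the first fact, this changes at most $\sigma h/(4\sigma^2)=t/4$ labels.

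Every other cube has at least $2^{-4\sigma^2}h$ cut-edges, so there are $O(1)$ of them. By the second fact, changing at most $t/4$ further labels makes each of these depend on $O(1)$ coordinates.

The result can be described with $O(p+b)$ bits and is within $t/2$ of $A$. Two labelings at distance more than $t$ receive different descriptions. □

Call $A$ a *coordinate labeling* if it consists of the vertices of one cube in which one given coordinate equals $1$. It has $h/2$ cut-edges. Two coordinate labelings in the same cube are at distance $h/2$.

On $G_{1,b}$, Lemma 2 therefore gives $Q(h/2,h/5)\ge b-1$, while the pocket number stays bounded under any constant rescaling. So the entropy cannot be dropped either.

The same graph shows that the logarithm in Lemma 5 is necessary. For $k=h/2$ and $t=h/j$, the first fact gives $N(4k,t)\le4^j$. Yet as $b$ grows, no number of queries depending only on $j$ achieves error $h/5=tj/5$.

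Finally, the exponent two in Corollary 2 cannot be lowered.

**Theorem 2.** *For $b\ge4$, the graph $G_{b,b}$ has $Q_1(h/2,h/5)>b^2/8$. For all fixed $\sigma\ge1$ and $\delta>0$, it has $Q(\sigma h,h/\sigma)=O(b^{1+\delta})$.*

*Proof.* The upper bound follows from Corollary 1 and Lemma 8.

For the lower bound, fix a batch of at most $b^2/8$ queries and choose a uniformly random coordinate labeling. With probability at least $3/4$, its cube receives at most $b/2$ queries. The $2^b$ coordinate labelings of such a cube produce at most $2^{b/2}$ answer vectors, and each output is within $h/5$ of at most one of them. The success probability is at most $1/4+2^{-b/2}<2/3$. □

## 5 Restoring the Hint-Set

As in [1], a *hint-set* $S$ meets every component of $G[A]$ and of $G[V\setminus A]$, and $k'\le2k$ is the number of endpoints of cut-edges. We show that a hint-set gives logarithmic dependence on $1/\varepsilon$ and none on $n$.

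Locating even one cut-edge can cost $\log n$ queries, so we must certify labels without finding the cut. We start with a standard decomposition.

**Lemma 9.** *Given a measure $\mu$ on $V$ and an integer $p\ge1$, one can find in polynomial time a nonempty set $L$ of at most $p$ vertices, and a partition of $V\setminus L$ into connected pieces, each adjacent to $L$ and of measure at most $\mu(V)/p$.*

*Proof.* Root a spanning tree. Repeatedly take a lowest vertex whose remaining subtree has measure more than $\mu(V)/p$, add it to $L$, and delete that subtree. This happens fewer than $p$ times. Add the root to $L$, and take the components of the tree minus $L$. □

Suppose we know sets $V^+\subseteq A$ and $V^-\subseteq V\setminus A$ whose union contains $S$. For $V^+\subseteq R\subseteq V\setminus V^-$, the *rim* of $R$ consists of the vertices outside $V^+\cup V^-$ that either

- lie outside $R$ and have a neighbor in $R$, or
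- lie in $R$ and have a neighbor in $V^-$.

The next lemma follows the branching procedure for important separators [17, 6], with a query deciding each branch.

**Lemma 10.** *In polynomial time and with at most $2k'$ queries, one can find a set $R$ with $A\subseteq R\subseteq V\setminus V^-$ whose rim has at most $k'$ vertices.*

*Proof.* Let $g(R)$ be the size of the rim, and let $\Gamma[R]$ consist of $R$ and its neighbors. Then
$$g(R)=|\Gamma[R]\setminus V^-|-|R|+\#\{u\in R\setminus V^+:u\text{ has a neighbor in }V^-\}.$$
So $g$ is submodular. Among the sets lying between two given sets, it has a unique largest minimizer, which can be computed in polynomial time. Every vertex in the rim of $A$ is an endpoint of a cut-edge, so $g(A)\le k'$.

Start with $W=\emptyset$, and let $R$ be the largest minimizer between $V^+$ and $V\setminus V^-$. While $R$ has a neighbor $v$ outside $R\cup V^-\cup W$, query $v$.

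- If $v$ is negative, add it to $W$.
- If $v$ is positive, replace $R$ by the largest minimizer between $R\cup\{v\}$ and $V\setminus(V^-\cup W)$.

We claim that $g(R)\le k'$ and $g(A\cup R)\le k'$ throughout. When a new minimizer $R$ is computed, let $A^*$ be the union of $A$ and the previous minimizer, with $A^*=A$ the first time. By induction, $g(A^*)\le k'$. Both $A^*$ and $A^*\cap R$ are feasible for the current minimization. Hence $g(R)\le g(A^*)$, and
$$g(A\cup R)=g(A^*\cup R)\le g(A^*)+g(R)-g(A^*\cap R)\le g(A^*).$$
This proves the claim.

A positive answer strictly increases $g(R)$, because the new set is feasible for the previous minimization and properly contains its largest minimizer. Negative answers remain in the rim of $R$. So there are at most $k'$ answers of each kind.

At the end, all neighbors of $R$ outside $R$ are negative. Every component of $G[A]$ meets $V^+\subseteq R$, so $A\subseteq R$. □

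**Theorem 3.** *There is a deterministic polynomial-time algorithm which, given $G$, a probability measure $\mu$ on $V$, a hint-set $S$ and $0<\varepsilon<1$, uses at most*
$$|S|+16k'\big(1+\lceil\log(1/\varepsilon)\rceil\big)$$
*queries and labels all vertices outside a set of measure at most $\varepsilon$. Every label it gives is correct, and it does not need to know $k'$.*

*Proof.* Query $S$. If all answers agree, the labeling is constant and we are done. Otherwise set $\kappa=1$. Repeat the following round while the set $U$ of vertices with unknown labels has measure more than $\varepsilon$.

Apply Lemma 9 to the restriction of $\mu$ to $U$, with $p=4\kappa$, and query $L$. Let $V^+$ and $V^-$ be all vertices now known to be positive and negative. Apply Lemma 10 to obtain $R^+\supseteq A$. Apply it to the same known sets with the signs exchanged to obtain $R^-\supseteq V\setminus A$.

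Abandon the round if either application needs more than $2\kappa$ queries. Otherwise, the vertices outside $R^+$ are negative and those outside $R^-$ are positive. Only vertices of $U'=R^+\cap R^-$ can remain unknown. If the round does not halve $\mu(U)$, double $\kappa$.

Suppose $\kappa\ge k'$. Then the round is not abandoned. We claim that every piece meeting $U'$ meets one of the two rims.

The set $U'$ is disjoint from $V^+\cup V^-$, which contains $L$. Follow a path through the piece from $U'$ to $L$, and let $uv$ be the first edge that leaves $U'$. By symmetry, assume $v\notin R^+$. If $v\in V^-$, then $u$ is in the rim of $R^+$. Otherwise $v\notin V^+\cup V^-$, so $v$ lies in the piece and in that rim. This proves the claim.

At most $2k'$ pieces therefore meet $U'$, and $\mu(U')\le2k'\mu(U)/(4\kappa)\le\mu(U)/2$.

It follows that $\kappa<2k'$ always. A round costs at most $8\kappa$ queries. The rounds that double $\kappa$ cost at most $16k'$ in total, and there are at most $\lceil\log(1/\varepsilon)\rceil$ other rounds. □

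The order $k'\log(1/\varepsilon)$ is optimal. As in [1], join two hints by $k\ge2$ disjoint paths of $y$ edges each, and cut one edge of each path. There are $y^k$ such labelings. For $\varepsilon y\ge1$, at most $O(\varepsilon y)^k$ of them lie within distance $\varepsilon n$ of one output. So $k\log(1/\varepsilon)-O(k)$ queries are necessary.

Taking $\mu$ uniform and $\varepsilon=k'/n$, and querying what remains, recovers the exact bound of [1] up to a constant. If every monochromatic component has at least $\alpha n$ vertices, then $\lceil\alpha^{-1}\ln(3/\alpha)\rceil$ random vertices form a hint-set with probability at least $2/3$. So the bound for balanced labelings is also independent of $n$.

We remark that Lemma 9 also gives an easy answer to the open problem stated in [1], where there are no hints and $k$ is unknown. For $j=1,2,\dots$, apply it with the uniform measure and $p=\lceil2^{j+2}/\varepsilon\rceil$, and give each piece the label of an adjacent vertex of $L$. Only pieces containing an endpoint of a cut-edge can have errors, so the error is at most $\varepsilon n/4$ once $2^j\ge k'$. Stop when $O(j/\varepsilon)$ random vertices show an error rate of at most $\varepsilon/2$. By Chernoff bounds, with probability at least $2/3$ this gives error at most $\varepsilon n$ after $O((k'+1)/\varepsilon)$ queries.

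## 6 Conclusion

Without hints, the cost of approximating a cut on any graph is the sum of a pocket number and an entropy, up to an exponent $1+\delta$ and constant changes in $k$ and $\varepsilon$. In this sense adaptivity saves at most a logarithmic factor in the error, or a nearly quadratic factor in the number of queries. With hints, the cost is logarithmic in $1/\varepsilon$ on every graph.

Two gaps remain. The algorithm of Section 3 relies on the minimax theorem and on a search through $\mathcal C$, and we have no efficient version of it. We also do not know whether the factor $N^\delta$ in Theorem 1 is needed.

**Open Problem:** *Is there an absolute constant $c$ such that $Q(k,t)\le c\,\big(N(ck,t/c)+H(ck,t/c)\big)$ on every graph?*

## References

1. P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour, and H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. In *COCOON*, pages 459–469, 2007.
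2. M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. In *ICALP*, 2005.
3. G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.
4. A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.
5. N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Active learning on trees and graphs. In *COLT*, pages 320–332, 2010.
6. J. Chen, Y. Liu, and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 55, 2009.
7. V. Cohen-Addad, S. Lattanzi, and S. Meierhans. Algorithms and hardness for active learning on graphs. In *ICML*, 2025.
8. G. Dasarathy, R. Nowak, and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.
9. S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.
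10. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.
11. A. Guillory and J. Bilmes. Label selection on graphs. In *NIPS*, 2009.
12. L. H. Harper. Optimal assignments of numbers to vertices. *Journal of the SIAM*, 12, 1964.
13. P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.
14. J. John, S. Meierhans, and M. Probst Gutenberg. An approximation algorithm for graph label selection. In *ICML*, 2026. arXiv:2605.18623.
15. J. Kleinberg. Detecting a network failure. In *FOCS*, 2000.
16. S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.
17. D. Marx. Parameterized graph separation problems. *Theoretical Computer Science*, 351, 2006.
18. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.
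19. E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023.

*Note on sources.* The entropy bound in Lemma 2 is classical [16]. That $O(k/\varepsilon)$ queries suffice without hints, up to a factor $\log(1/\varepsilon)$ and for known $k$, already follows from [15].
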